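# Sharpness Concentration at the Edge of Stability for Uncoupled Scalar Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with step size $\eta$ often stops at a minimum whose sharpness is just below $2/\eta$. Zhu et al. (2023) proved this for a product of four scalars that are tied in pairs and initialized near the minima. We remove the ties, allow any depth, and allow initializations far from the minima. When a network has $k$ small weights, an explicit threshold decides the outcome. Above it, the small weights become equal up to an exponentially small error, and we compute the gap to $2/\eta$ with its leading constant. Below it, sharpness concentration generically fails. We also show that depth alone causes concentration: in deep scalar networks, the final sharpness adapts to essentially every step size that is unstable at initialization and still admits a stable minimum.

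## 1 Introduction

Neural networks trained by gradient descent (GD) typically operate at the edge of stability (EoS). The top eigenvalue of the Hessian, called the sharpness, stays near $2/\eta$ while the loss decreases non-monotonically (Cohen et al., 2021). Zhu et al. (2023) isolated two features of the endpoint. Many initializations end with sharpness very close to $2/\eta$ (*sharpness concentration*), and one initialization does so for many step sizes (*sharpness adaptivity*).

They proved both for the loss $\frac12(1-xyzw)^2$ with $x=z$ and $y=w$. For small $\eta$ and a local set of initializations, the final sharpness lies in $(2/\eta-\frac{20}3\eta,\,2/\eta)$. The ties make the dynamics planar, but they hold only on a null set. In experiments without ties, the small weights sometimes coupled by themselves and sometimes did not. Zhu et al. left open why this happens, and how to analyze trajectories that start with chaotic oscillations. This paper addresses both questions.

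### 1.1 Our Results

We study $\mathcal L(w)=\frac12(1-w_1\cdots w_D)^2$. Write $w^*$ for the limit of GD and $\lambda^*$ for its sharpness.

**Theorem 1.1 (Sharpness Concentration, Informal).** *Suppose $k\ge2$ weights have order $\sqrt\eta$ and the others are much larger, with product $Y$. If $k\eta Y^{2/k}$ exceeds $2$, then from almost every initialization in an explicit region the small weights couple, and*
$$\frac2\eta-\lambda^*=\frac{3+o(1)}{2(k-1)(5k-4)}\sum_{j\text{ large}}\frac1{(w^*_j)^2}.$$
*The right side can be computed from the initialization. If $k\eta Y^{2/k}$ stays below $2$, then generically the small weights do not couple and the gap has order $1/\eta$.*

**Theorem 1.2 (Sharpness Adaptivity in Deep Networks, Informal).** *Let $D$ be large, the initial weights bounded below, and their product bounded above and different from $1$. Let $\phi$ be the sharpness that gradient flow would reach. For all but countably many $\eta$ between slightly more than $2/\phi$ and $2/D$, GD converges and $0<2/\eta-\lambda^*=O(\eta)$.*

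The bound $2/D$ cannot be raised, because every minimum has sharpness at least $D$. For the model of Zhu et al., we obtain $\lambda^*=2/\eta-\eta/2+O(\eta^3)$ on a region containing theirs. On their region, the $\eta^{-15/4}$ term in the convergence time improves to $\eta^{-2}\log(1/\eta)$.

Section 3 states the convergence results, and Section 4 shows that the threshold is sharp. Appendix A contains the proofs.

### 1.2 Related Works

Several papers study planar objectives $l(xy)$ (Ahn et al., 2023; Song and Yun, 2023; Wang et al., 2023). The closest is Gan (2026a), who finds the final sharpness up to $O(\eta^{5/3})$ for a class of such losses, starting near the minima and near the threshold. That result covers scalar networks with two tied groups of equal size, and it already gives the term $\eta/2$ above. Our formula agrees with it on those networks.

For general scalar networks, Kreisler et al. (2023) introduced the sharpness of the gradient flow solution and proved that GD decreases it on an invariant set. They prove convergence near $2/\eta$ *provided* that the loss is already small when this quantity passes below the threshold. We prove that the loss becomes small in time. We use their coordinates and their frozen one-dimensional map, and Lemma A.1 is an explicit version of their monotonicity theorem. The balancing effect of large steps goes back to Wang et al. (2022). Hofmann (2026) studies balancing and period doubling in scalar chains.

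Another line of work splits GD near the minima into an oscillation and a drift toward lower sharpness (Damian et al., 2023; MacDonald et al., 2025; Gan, 2026b). The last two papers prove local convergence theorems using the flip bifurcation (Kuznetsov, 1998; see also Chen and Bruna, 2023), and we use the same normal form. Our threshold corresponds to the boundary between the subcritical and supercritical regimes of MacDonald et al., applied to the subnetwork of small weights.

## 2 Preliminaries and Notations

### 2.1 Gradient Descent on Product of $D$ Scalars

We take positive weights, sorted at each time so that $w_1\le\dots\le w_D$. Set
$$\pi=\prod_iw_i,\qquad b=\pi-1,\qquad g=\pi b,\qquad u_i=w_i^2/\eta,\qquad p_i=1/u_i.$$
Primes denote values after one step, and $\pi_t$ or $w(t)$ denotes a value at time $t$. Before re-sorting, a GD step gives
$$w_i'=w_i(1-gp_i),\qquad u_i'=u_i-2g+g^2p_i,\qquad u_i'-u_j'=(u_i-u_j)(1-g^2p_ip_j).\tag{1}$$
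The sharpness of a global minimum is $\sum_iw_i^{-2}\ge D$.

A trajectory that lands exactly on a minimum stays there, however sharp it is. We call a trajectory, or its initialization, **generic** if $\pi_t\ne1$ for all $t$. Each $\pi_t-1$ is a polynomial in $(w(0),\eta)$ that equals $-1$ at $w(0)=0$ and $\pi_0-1$ at $\eta=0$. So for each $\eta$, almost every initialization is generic. Likewise, each initialization with $\pi_0\neq1$ is generic for all but countably many $\eta$.

### 2.2 Curvature Profile and Reparameterization

Gradient flow conserves $w_i^2-w_j^2$. It therefore ends at the minimum $\bar w$ with $\bar w_i^2=w_i^2-\eta\theta$, where $\theta$ is determined by $\prod_i\bar w_i=1$.

**Definition 1 (Profile).** The *profile* of $w$ is the vector with entries $q_i=\eta/\bar w_i^2$. Thus $q_1\ge\dots\ge q_D$ and $\prod_iq_i=\eta^D$. Define
$$\mu=\sum_iq_i,\qquad a=\mu-2,\qquad m=\frac1\mu\sum_iq_i^2,\qquad V=\sum_iq_i(q_i-m)^2,\qquad \Gamma=2e_2^2-e_3,$$
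where $e_j$ is the $j$-th elementary symmetric polynomial of $q$.

The sharpness of $\bar w$ is $\phi(w)=\mu/\eta$, so the stability threshold is $a=0$. We work in the following regions, where $M\ge3$:
$$\mathbb S=\{q_1\le\tfrac75,\ \mu\le\tfrac{14}5,\ 0<\pi\le\tfrac85\},\qquad \mathbb S_M=\{q_1\le e^{-2M},\ \mu\le M,\ 0<\pi\le e^M\}.$$

For $2\le k<D$, the $k$ smallest weights and the remaining ones are described by
$$G=k(q_1\cdots q_k)^{1/k}=k\eta\Big(\prod_{j>k}\bar w_j\Big)^{2/k},\qquad \epsilon_t=\sum_{j>k}q_j(t),\qquad \epsilon=\epsilon_0.$$
Here $G/\eta$ is the least sharpness of the subnetwork of small weights when the others are frozen. Finally, let $q^\circ=(2/k,\dots,2/k,0,\dots,0)$, with $k$ nonzero entries.

## 3 Dynamics of Gradient Descent on Degree-$D$ Model

### 3.1 Approximating 1-Step and 2-Step Updates

This subsection gives intuition only. Near the threshold there is a coordinate $\zeta\approx b$ in which, with $z=\zeta^2$,
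$$\zeta'\approx-\zeta(1+a-\Gamma z),\qquad z''\approx z(1+4a-4\Gamma z),\qquad a''\approx a-2Vz.$$
If $V$ and $\Gamma$ were constant, the corresponding ODE would have the solutions
$$\Gamma z=a+\frac V{2\Gamma}+C\exp(2\Gamma a/V).$$
As $a$ decreases, they approach a parabola in $(a,\zeta)$ with its tip at
$$2-\eta\lambda^*=\frac V{2\Gamma}.\tag{2}$$
For the tied four-layer model, this is the parabola of Zhu et al. In general, the gap is governed by the weighted variance $V$ of the profile. This variance is small when the non-negligible $q_i$ are nearly equal, and also when all $q_i$ are small. The next two subsections treat these cases.

### 3.2 Convergence on EoS without Coupling

**Theorem 3.1 (Sharpness Concentration).** *Fix $k\ge2$. There are $c,C,K>0$ such that the following holds for all $D>k$ and $\eta>0$. Let $w(0)\in\mathbb S$ be generic, with*
$$\epsilon\le c,\qquad G_0\ge2+K\epsilon\log(1/\epsilon).$$
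*Let $s\in(0,\bar w_{k+1}(0)^2)$ solve $\prod_{j>k}(\bar w_j(0)^2-s)=(2/(k\eta))^k$. Then GD converges to a global minimum $w^*$, and:*

1. *The small weights couple: $w_k^*/w_1^*\le1+C\exp(-c(G_0-2)/\epsilon)$.*
2. *For $j>k$, we have $(w_j^*)^2=\bar w_j(0)^2-s+O(\eta)$.*
3. *The final sharpness satisfies*
$$\frac2\eta-\lambda^*=\frac{3+O(\epsilon)}{2(k-1)(5k-4)}\sum_{j>k}\frac1{\bar w_j(0)^2-s}.$$

*All constants depend only on $k$.*

For $k=D-1$ the sum equals $(k\eta/2)^k$, so the gap has order $\eta^{D-1}$. For $D=4$ and $k=2$, the gap is $(1+O(\epsilon))\frac\eta4\sqrt{4+\eta^2(w_4(0)^2-w_3(0)^2)^2}$.

**Corollary 3.1 (The Tied Model).** *There is an absolute constant $K'$ such that the following holds for small $\eta$. Let $w(0)=(y,y,x,x)$ be generic, with $x^2y^2\le\frac85$ and $2+K'\eta^2\log(1/\eta)\le\mu_0\le\frac{14}5$. Then $\lambda^*=2/\eta-\eta/2+O(\eta^3)$.*

This follows by taking $k=2$, since here $q_1\le\mu/2$, $G_0+\epsilon=\mu_0$ and $G_0\epsilon=4\eta^2$.

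A trajectory in $\mathbb S$ may pass arbitrarily close to an unstable minimum and linger there. We therefore state the time bound locally.

**Proposition 3.1 (Convergence Time).** *In Theorem 3.1, replace genericity by $\|q(0)-q^\circ\|_1\le c$ and $0<|b_0|\le c$, with $c$ small enough. Then the trajectory is generic. For $\delta\in(0,1)$, we have $|b_t|\le\delta$ whenever*
$$t\ge C\Big(\frac1\epsilon\log\frac1{\epsilon\delta}+\frac1{G_0-2}\log\frac1{|b_0|}\Big).$$

This covers the region in Theorem 3.1 of Zhu et al., where $\epsilon\asymp\eta^2$ and $G_0-2\gtrsim\eta^{7/4}$. Their statement has no factor $\eta^{-2}$ in front of $\log(1/\delta)$. That factor is necessary, because $|b_{t+1}/b_t|\to1-\eta^2/2+O(\eta^4)$.

The proof measures progress by the accumulated oscillation $\tau_t=\sum_{n<t}g_n^2p_1(n)$ and has two phases.

**Phase I (Convergence to near the edge).** The small weights couple at an exponential rate in $\tau$, while $G$ decreases at rate $\Theta(\epsilon)$. Both estimates hold however irregular the oscillation is. So $\tau$ advances by a large amount while $\mu$ is near $2$. At $\mu=2$ the map with frozen profile has no 2-cycle, and this forces the loss to become small.

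**Phase II (Convergence along the parabola).** After that, the distance to the parabola contracts until it is negligible compared with the gap (2).

### 3.3 Convergence on EoS for Deep Networks

**Theorem 3.2 (Concentration from Depth).** *For each $M\ge3$ there is $\beta_M>0$ such that the following holds for all $D$ and $\eta<2/D$. Let $w(0)$ be generic, with $\pi_0\le M$, $2+1/M\le\mu_0\le M$ and $\beta:=q_1(0)\le\beta_M$. Then GD converges to a global minimum, and*
$$2-\eta\lambda^*=\tfrac3{40}V(w^*)\,(1+O_M(\beta)),\qquad 0<2-\eta\lambda^*\le\beta^2/25.$$

**Corollary 3.2 (Sharpness Adaptivity).** *Let $M\ge3$, and let $D$ be large enough in terms of $M$. Take any $w(0)\in[1/M,\infty)^D$ with $\pi_0\le M$ and $\pi_0\ne1$. For all but countably many $\eta$ with*
$$\frac{2+1/M}{\phi(w(0))}\le\eta<\frac2D,$$
*GD converges to a global minimum with $0<2/\eta-\lambda^*\le M^8\eta/25$.*

These results need neither coupling nor a separation of scales. The initial sharpness may be any fixed multiple of $2/\eta$ that exceeds $2/\eta$.

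## 4 Differences Above and Below the Threshold

We now compare profiles of different lengths by padding them with zeros.

**Theorem 4.1 (Sharp Threshold).** *Consider a sequence of generic initializations in $\mathbb S$, with arbitrary step sizes and depths $D>k\ge2$. Suppose that $\pi_0\to\hat\pi>0$ and that $q(0)\to\hat q$ in $\ell^1$, where $\hat q$ has exactly $k$ nonzero entries. Let $\hat G=k(\hat q_1\cdots\hat q_k)^{1/k}$. Then GD converges for all late members of the sequence, and:*

1. *If $\hat G\ge2$, then $\eta\lambda^*\to2$ and $w_k^*/w_1^*\to1$.*
2. *If $\hat G<2$ and $\hat\pi$ avoids a countable set depending on $\hat q$, then $\eta\lambda^*$ has a limit strictly below $2$. If also $\hat q_1\ne\hat q_k$, then $w_k^*/w_1^*$ has a limit strictly above $1$.*

For small step sizes, the split into small and large weights is automatic. Fix $D$, let $\eta\to0$, and take initializations in $\mathbb S$ with $\mu_0\ge2$ and $\pi_0$ bounded away from $0$. A subsequence of $(q(0),\pi_0)$ converges. The limiting profile has a zero entry because $\prod_iq_i=\eta^D$. It has at least two nonzero entries because $q_1\le7/5$.

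The threshold also agrees with the three uncoupled experiments in Appendix A.4 of Zhu et al., although our constants do not certify their step size $0.2$. The two runs that coupled have $G_0\approx2.4$ and $G_0\approx3.2$. The run that did not couple has $G_0\approx1.92$ for $k=2$ and $G_0\approx1.98$ for $k=3$.

## 5 Discussion and Conclusion

In both regimes studied here, the gap to $2/\eta$ is set by the variance of the layerwise curvatures. Coupling makes this variance small, and so does depth.

Several questions remain. Our regions exclude sign changes of the weights. One step of the proof uses compactness, so the constants are not explicit. We also do not know the analogue of the threshold $G=2$ for wide networks.

## A Theoretical Analysis on the Degree-$D$ Model

All trajectories start in $\mathbb S$ or $\mathbb S_M$, and $B$ denotes the upper bound on $\pi$ in that region. Constants $c,C>0$ may change between lines. They may depend on $k$ or $M$ when these are present. Except in Lemma A.5, they do not depend on $D$ or $\eta$.

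### A.1 Preliminaries

Let $\sigma=g^2p_1$, so that $\tau_t=\sum_{n<t}\sigma_n$. The polynomial $E(v)=\prod_i(1+vq_i)$ is an increasing convex bijection from $(-1/q_1,\infty)$ to $(0,\infty)$. Let $H$ be its inverse. Since $1+\mu v\le E(v)\le e^{\mu v}$,
$$\log y\le\mu H(y)\le y-1.\tag{3}$$
From $u_i=1/q_i+\theta$ and (1), we get
$$p_i=\frac{q_i}{1+\theta q_i},\qquad\pi^2=E(\theta),\qquad\pi\pi'=E(\theta-g),\tag{4}$$
$$1/q_i'=1/q_i+g^2p_i-\omega.\tag{5}$$
Equation (5) holds before re-sorting. The number $\omega$ is determined by $\prod q_i'=\prod q_i$, so $g^2p_D\le\omega\le\sigma$.

For small $|b|$, (3) gives $\theta q_i=O(b)$. Since $\pi'=\pi\prod_i(1-gp_i)$, it follows that
$$b'=(1-\mu)b+O(b^2),\qquad\sigma=O(b^2).\tag{6}$$

**Lemma A.1 (Invariance).** *Let $w$ lie in $\mathbb S$ or $\mathbb S_M$.*

(a) *The next iterate lies in the same region. After sorting, $q_1'\le q_1$ and $\mu'\le\mu$.*

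(b) *For $i<j$ we have $g^2p_ip_j\le1.96$. Moreover $g^2p_ip_j<1$, unless $(i,j)=(1,2)$ and $q_1q_2\ge1$.*

(c) *The difference $\pi'-\pi$ has the sign of $-b$, and $\sigma\le|b||\pi'-\pi|\le B^2$.*

(d) *$\|q'-q\|_1\le\mu q_1\sigma$.*

(e) *For $2\le k\le D$, the spread $S=\sum_{i<j\le k}|u_i-u_j|$ satisfies $S'\le S(1-p_k\sigma/(49k^2))$.*

*Proof.* Put $\rho=7/5$ on $\mathbb S$ and $\rho=M/2$ on $\mathbb S_M$. Then $q_1\le\rho$ and $\mu\le2\rho$. The case $\pi=1$ is trivial.

*Case $\pi>1$.* On $\mathbb S$, (3) gives $u_1\ge\frac57(1+\log\pi)$. Also $g\le\frac23(1+\log\pi)$ on $[1,\frac85]$, by convexity and a check of the endpoints. So $gp_1\le14/15$. On $\mathbb S_M$ we have $gp_1<\pi^2q_1\le1$. In both regions the weights stay positive, and $\pi'\le\pi(1-gp_1)$. This gives (b) and (c).

*Case $\pi<1$.* All weights increase and $\pi'\ge\pi(1+|g|p_1)$. Each factor $1+\theta q_i$ is below $1$, so (4) gives $g^2p_ip_j\le q_iq_j$. On $\mathbb S$ we have $q_1q_2\le1.96$ and $q_1q_3\le(q_1+2q_3)^2/8\le0.98$. On $\mathbb S_M$ every $q_iq_j$ is below $1$. This gives (b), and (c) follows once we show $\pi'\le B$.

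We claim that $\theta\le-(1-\pi)/\rho$. This is clear if $\theta\le-1/\rho$. Otherwise, concavity gives $\log(1+\theta q_i)\ge(q_i/\rho)\log(1+\theta\rho)$. Summing over $i$ yields $\pi\ge1+\theta\rho$, which is the claim.

If $\pi\le1/\rho$, then $|g|/|\theta|\le\pi\rho\le1$. Convexity of $E$ on $[\theta,0]$ gives
$$\pi'\le\pi+\rho(1-\pi^2)\le\rho+1/(4\rho).$$
If $\pi>1/\rho$, then $\theta-g\le(1-\pi)(\pi-1/\rho)\le(1-1/\rho)^2/4$, so
$$\pi'\le\rho\exp\big((\rho-1)^2/(2\rho)\big).$$
Both bounds are below $B$ in both regions.

*Monotonicity.* By (1) and (b), all distances $|u_i-u_j|$ are nonincreasing, and only the two smallest weights can exchange places. The new second gap is at most $u_3'-u_2'$. Hence every consecutive gap of the sorted vector is nonincreasing.

For the sorted profiles, $1/q_i'-1/q_i$ is therefore nonincreasing in $i$. Their products agree, so there is $j\ge1$ with $q_i'\le q_i$ for $i\le j$ and $q_i'\ge q_i$ for $i>j$. Thus
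$$\mu'-\mu\le\sum_iq_i'\log(q_i'/q_i)\le q_j'\sum_i\log(q_i'/q_i)=0.$$
This proves (a).

For (d), equation (5) gives $|q_i'-q_i|\le q_iq_i'\sigma$, and sorting does not increase $\ell^1$ distance. For (e), the largest term of $S$ is $u_k-u_1\ge S/k^2$. It is multiplied by $|1-\sigma p_k|\le1-\sigma p_k/49$, and no other term increases. ∎

### A.2 One-Step and Two-Step Dynamics

Define
$$P_j=\sum_iq_i^j,\qquad P=(P_1,\dots,P_4),\qquad d_i=q_i-m,\qquad R=\sum_iq_i|d_i|.$$
Let $\nu(q)=\min(q_1,R^2/V)$, with $\nu(q)=0$ if $V=0$. For $\mu\le3$, Cauchy–Schwarz and $|d_i|\le q_1$ give
$$R^2\le3V,\qquad V\le9\nu(q).\tag{7}$$

**Lemma A.2 (Movement of the Profile).** *Suppose $1\le\mu\le3$ and $|b|$ is small. With $V_1=\sum_iq_id_i^2(q_i+m)$,*
$$P'-P=O(b^2V),\qquad \mu'-\mu=-g^2(V-\theta V_1)+O(b^4V),\qquad|V'-V|\le Cb^2\nu(q)V.$$

*Proof.* Write $\omega=g^2\tilde m/(1+\theta\tilde m)$ with $\tilde m\in[q_D,q_1]$. By (4) and (5),
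$$\ell_i:=\log(q_i/q_i')=g^2q_i(q_i-\tilde m)\big(1-\theta(q_i+\tilde m)+O(b^2)\big).$$
Since $\sum\ell_i=0$ and $\sum q_id_i=0$, we get $\tilde m-m=O(|b|R)$. Hence $|\ell_i|\le Cb^2q_i(|d_i|+R)$ and $\sum\ell_i^2=O(b^4V)$.

Using $\sum\ell_i=0$ again, for $j\le4$,
$$P_j'-P_j=\sum_iq_i^j(e^{-j\ell_i}-1)=-j\sum_i(q_i^j-\tilde m^j)\ell_i+O(b^4V).$$
The first two claims now follow from
$$\sum_iq_i(q_i-\tilde m)^2=V+O(b^2V),\qquad\sum_iq_i(q_i-\tilde m)^2(q_i+\tilde m)=V_1+O(|b|V).$$

For the third claim, use the identity
$$V'=\sum_iq_i'(q_i'-m)^2-\frac1{\mu'}\Big(\sum_iq_i'(q_i'-m)\Big)^2.$$
We have $|q_i'-q_i|\le Cb^2q_i^2(|d_i|+R)$, and the derivative of $y(y-m)^2$ is $O(|y-m|)$. So the first sum differs from $V$ by at most
$$Cb^2\sum_iq_i^2(|d_i|+R)^2\le Cb^2\min(R^2,q_1V).$$
The second term is $O(b^4q_1^2R^2)$, which obeys the same bound. ∎

**Lemma A.3 (Normal Form).** *There is an absolute constant $r_*>0$ and a coordinate $\zeta=b+\alpha_2(P)b^2+\alpha_4(P)b^4$ with the following properties. Put $z=\zeta^2$. If $|a|,b^2\le r_*$, then $b^2/2\le z\le2b^2$, $\Gamma\ge1/2$, and*
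$$\tfrac34|\zeta|\le(1+a-C_0z)|\zeta|\le|\zeta'|\le(1+a-z/4)|\zeta|,\qquad \tfrac12Vz\le a-a'\le2Vz.\tag{8}$$
*Moreover, with $\varrho=|a|+z+V$,*
$$z''=z\big(1+4a-4\Gamma z+O(\varrho^2)\big),\qquad a''=a-2Vz\big(1+O(\varrho)\big).\tag{9}$$

*Proof.* We have $|E(v)|\le e^{3|v|}$ on $\mathbb C$ and $E'(0)\ge1$. So $H$ is analytic and bounded on a disc about $1$ whose radius is independent of $D$. By (4),
$$b'=f_1b+f_2b^2+f_3b^3+f_4b^4+O(b^5),$$
where $f_1=-(1+a)$ and each $f_j$ is a polynomial in $P$ and $1/\mu$. At $\mu=2$, series inversion gives
$$\theta=b+\tfrac12(1-e_2)b^2+\tfrac12(e_2^2-e_2-e_3)b^3+O(b^4),$$
and therefore $f_2=-e_2$ and $f_3=e_2^2-e_3$.

The numbers $f_1^2-f_1$ and $f_1^4-f_1$ are bounded away from $0$. So we can choose $\alpha_2,\alpha_4$, smooth in $P$, to remove the quadratic and quartic terms of this map. At $\mu=2$, the resulting cubic coefficient is $f_2^2+f_3=\Gamma$. In general it is $\Gamma+O(a)$.

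By Lemma A.2, replacing $P$ by $P'$ changes $\zeta'$ by $O(Vb^4)$. That lemma also gives the update of $a$. Thus
$$\zeta'=-\zeta\big[1+a-\Gamma z+O\big(z(|a|+z+V|\zeta|)\big)\big],\qquad a'=a-Vz+V_2\zeta^3+O(Vz^2),$$
where $V_2=2V_1/\mu-2(1-\alpha_2)V=O(V)$.

Next, $2e_2\ge\mu(\mu-q_1)$, and Newton's inequality gives $3\mu e_3\le2e_2^2$. Hence
$$\Gamma\ge\Big(2-\frac2{3\mu}\Big)\frac{\mu^2(\mu-7/5)^2}4.$$
The right side equals $3/5$ at $\mu=2$. This proves $\Gamma\ge1/2$ and (8) for small $r_*$.

Finally, $V,V_2,\Gamma$ are smooth functions of $P$, so each changes by $O(Vz)$ in one step. Apply the one-step formulas twice. The two cubic terms in the update of $a$ cancel up to $O(V|\zeta|^3\varrho)$, which gives (9). ∎

### A.3 Phase I: Convergence to Near the Edge

We use the following theorem of Coppel (1955). *If a continuous map of a compact interval into itself has no orbit of exact period two, then every orbit converges to a fixed point.*

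**Lemma A.4 (The Loss Becomes Small).** *For every $r>0$ there are $\gamma\in(0,r]$ and $L$ with the following property. Suppose $\tau_{t_1}-\tau_{t_0}\ge L$. Suppose also that $r\le\mu_t\le2+\gamma$ and $\|q(t)-q(t_0)\|_1\le\gamma$ for all $t\in[t_0,t_1]$. Then $|b_t|\le r$ for some $t\in[t_0,t_1]$.*

*Proof.* **Reduction to a compact interval.** Take $\gamma\le4/5$. The product $\pi$ decreases while it exceeds $8/5$. Once $\pi\le8/5$, the iterate is in $\mathbb S$, and $\pi$ increases while it is below $1/2$. By Lemma A.1(c), each of these monotone stretches adds at most $B^2$ to $\tau$, as does any single step.

It therefore suffices to find $N$ and $\gamma$ such that $|b|\le r$ occurs within $N$ steps of a visit to $[\frac12,\frac85]$. We then take $L=(N+3)B^2$.

Suppose no such pair exists. For each large $n$, there is then a trajectory in $\mathbb S$ of length $n$ that starts with $\pi\ge1/2$ and satisfies $|b|>r$ and $r\le\mu\le2+1/n$ throughout. Its profiles are within $2/n$ of each other.

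For every profile allowed in $\mathbb S$, the map $\pi\mapsto\pi'$ sends $J=[e^{-42},\frac85]$ into itself. Indeed, for $\pi>1$ we have $gp_i\le14/15$ and $\sum gp_i\le14/5$. So $\pi'\ge\exp(-15\sum gp_i)\ge e^{-42}$.

**The limiting map.** The polynomial $E'$ has only real roots, so $(E'')^2\ge E'E'''$. Hence
$$H''=-\frac{E''}{(E')^3}\le0,\qquad H'''=\frac{3(E'')^2-E'E'''}{(E')^5}\ge0.$$
Let $H_n$ belong to the first profile of the $n$-th trajectory. These functions are concave, have convex derivatives, and are locally uniformly bounded by (3). A subsequence therefore converges locally in $C^1$ on $(0,\infty)$. Call the limit $H$.

This limit is concave, $H'$ is convex, and $H'(1)\ge1/2$. It is nondecreasing and unbounded by (3), so it is strictly increasing. Also $H_n''(1)=-2e_2/\mu^3\le-(\mu-7/5)/\mu^2$. By convexity of $H_n'$,
$$H'(1)=\tfrac12\quad\Longrightarrow\quad H'(y)>\tfrac12\ \text{ for all }y<1.\tag{10}$$

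The later profiles of the $n$-th trajectory give the same limit. To see this, let $y$ lie in a compact subset of $(0,\infty)$. Then $v=H_n(y)$ is bounded, and $1+vq_i\ge\min(y,1)$. Changing $q$ by $O(1/n)$ in $\ell^1$ keeps these factors positive and changes $E(v)$ by $O(1/n)$. The inverses are locally uniformly Lipschitz, so they also change by $O(1/n)$.

By (4), the maps $\pi\mapsto\pi'$ thus converge uniformly to the continuous map $F:J\to J$ defined by
$$H(\pi F(\pi))=H(\pi^2)-\pi(\pi-1).$$
Its only fixed point is $1$. A subsequential limit of our trajectories is an orbit of $F$ that stays at distance at least $r$ from $1$. By Coppel's theorem, $F$ has a 2-cycle $x<y$. Since $F(\pi)>\pi$ exactly when $\pi<1$, we have $x<1<y$.

**There is no 2-cycle.** Let $h_-$ and $h_+$ be the averages of $H'$ over $[x^2,xy]$ and $[xy,y^2]$. The cycle equations say
$$h_-=\frac{1-x}{y-x},\qquad h_+=\frac{y-1}{y-x}.$$
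Concavity of $H$ gives $h_-\ge h_+$, so $x+y\le2$. Convexity of $H'$ then gives
$$1=h_-+h_+\ge H'\Big(\frac{x(x+y)}2\Big)+H'\Big(\frac{y(x+y)}2\Big)\ge2H'\Big(\frac{(x+y)^2}4\Big)\ge2H'(1)\ge1.$$
So $H'(1)=1/2$, and (10) forces $x+y=2$. Then $h_-=1/2$ and $xy<1$, which contradicts (10). ∎

**Lemma A.5 (Convergence).** *If $\eta<2/D$, then $\tau_\infty<\infty$, $\sum b_t^2<\infty$, and GD converges to a global minimum. If the trajectory is generic, then $\mu_\infty<2$.*

*Proof.* The gaps $u_i-u_j$ and the product $\pi$ are bounded. So all $p_i$ are bounded below along the trajectory.

Suppose $\tau_\infty=\infty$. Lemma A.1(e) with $k=D$ gives $q\to(\eta,\dots,\eta)$, so $\mu\to\eta D\in(0,2)$. Lemma A.4 then gives $\liminf|b_t|=0$. By (6), $b_t$ decays geometrically and $\tau_\infty<\infty$, a contradiction.

Hence $\tau_\infty<\infty$ and $\sum g_t^2<\infty$. In particular $\min(\pi_t,|b_t|)\to0$. By (6), $\pi$ cannot jump from near $1$ to near $0$. It cannot tend to $0$ either, since it increases whenever it is below $1$. So $b_t\to0$, $\sum b_t^2<\infty$ and $\theta_t\to0$. By (5), each unsorted $1/q_i$ converges, and hence so does $w$.

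Now let the trajectory be generic. If $\mu_\infty>2$, then $|b_t|$ eventually increases by (6), which is impossible. If $\mu_\infty=2$, then $a_t\ge0$ for all $t$. By (8), eventually $|\zeta'|\ge(1-C_0z)|\zeta|$. Since $\sum z_t<\infty$, this keeps $\zeta_t$ away from $0$, which is also impossible. ∎

### A.4 Phase II: Convergence Along the Parabola

**Lemma A.6 (Staying Near the Edge).** *Let $r$ be small. If $|a|,b^2\le r$ at some time, then $|a|\le C\sqrt r$ and $b^2\le Cr$ at all later times.*

*Proof.* We argue up to the first exit from the range of Lemma A.3. By monotonicity, $a\le r$. By (8), $z'\le z$ if $z\ge4r$, and $z'\le5r$ otherwise. So $z\le5r$, and each step lowers $a$ by at most $Cr$.

Once $a<-\sqrt r$, we have $z'\le(1-\sqrt r)z$. The total further decrease of $a$ is then at most $C\sum z\le C\sqrt r$. For small $r$, these bounds prevent an exit. ∎

The next lemma tracks the residual $\xi=\Gamma z-a-V/(2\Gamma)$, which extends the residual used by Zhu et al.

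**Lemma A.7 (The Final Gap).** *There are absolute constants $r_0,\nu_0>0$ with the following property. Suppose $\eta<2/D$, that $|a|,b^2\le r_0$ at time $t_0$, and that $\nu(q(t))\le\nu\le\nu_0$ for all $t\ge t_0$. Put $T_t=\sum_{t_0\le n<t}z_n$. Then, whenever $t-t_0\ge0$ is even,*
$$|\xi_t|\le C(a_t^2+\nu V_t)+e^{-T_t/3}.\tag{11}$$
*Consequently,*
$$-a_\infty=\frac{V_\infty}{2\Gamma_\infty}+O\big(\nu V_\infty+e^{-T_\infty/3}\big).\tag{12}$$

*Proof.* By Lemma A.6 and (7), the quantities $a,z,V,\xi$ stay as small as we wish. By (9) and Lemma A.2,
$$\xi''=(1-4\Gamma z)\xi+O\big(z(\varrho^2+\nu V)\big).$$
Since $z\le C(|\xi|+|a|+V)$, we have $\varrho^2\le C(\xi^2+a^2+\nu V)$. As $4\Gamma\ge2$, the $\xi^2$ term can be absorbed:
$$|\xi''|\le(1-z)|\xi|+C_1z(a^2+\nu V).$$

Let $Q=a^2+C_2\nu V$ with $C_2\ge1$. By (7), (9) and Lemma A.2,
$$|Q''-Q|\le Cz\big(|a|V+V^2+C_2\nu^2V\big)\le z\big(\tfrac12a^2+C\nu V+CC_2\nu^2V\big).$$
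This is at most $zQ/2$ if we choose $C_2$ large and then $\nu_0$ small. Therefore $W=|\xi|-2C_1Q$ satisfies $W''\le(1-z)W$. Since $W_{t_0}\le1$ and $z+z'\le3z$, we obtain (11).

Let $t\to\infty$, using Lemma A.5. Then
$$\Big|a_\infty+\frac{V_\infty}{2\Gamma_\infty}\Big|\le C(a_\infty^2+\nu V_\infty)+e^{-T_\infty/3}.$$
As $a_\infty$ is small, this first gives $|a_\infty|\le C(V_\infty+e^{-T_\infty/3})$. Substituting this bound back and using (7) gives (12). ∎

### A.5 Proof of Theorem 3.1 and Proposition 3.1

Fix $k$, let $w(0)\in\mathbb S$, and let $S$ be the spread of the $k$ smallest weights.

**Lemma A.8 (Fast Coupling and Slow Drift).** *If $\epsilon$ is small, then $\eta<2/D$. As long as $G$ has stayed at least $1$:*

(a) *$\epsilon\le\epsilon_t\le3^k\epsilon$. For $j>k$, we have $q_j(t)\le3^kq_j(0)$ and $g^2p_j\le C\epsilon\sigma$.*

(b) *$c\epsilon\sigma\le G-G'\le C\epsilon\sigma$.*

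(c) *$S_t\le Ce^{-c\tau_t}$ and $\|q-(G/2)q^\circ\|_1\le C(S+\epsilon)$.*

*Proof.* Halve $q_1,\dots,q_k$ and multiply $q_{k+1}$ by $2^k$. The product is still $\eta^D$, so AM–GM gives $\eta D\le7/5+2^k\epsilon<2$.

Assume inductively that the $q_j$ with $j>k$ have been nondecreasing so far. Since
$$\prod_{j>k}\frac{q_j(t)}{q_j(0)}=\Big(\frac{G_0}{G_t}\Big)^k\le3^k,\tag{13}$$
the bounds on $q_j(t)$ and $\epsilon_t$ hold.

From $G\ge1$ and $q_1\le7/5$ we get $q_k\ge c$. By (3), $\theta\le2$, so $p_k\ge c$. For $j>k$, the bound $\theta>-1/q_1$ gives $p_j\le2q_j$. Hence $g^2p_j=\sigma p_j/p_1\le C\epsilon\sigma$.

Next we show $\omega\ge c\sigma$. This is clear if $\omega>1/6$, because $\sigma<3$. Otherwise $\mu\omega\le1/2$, and (5) gives
$$1=\prod_i\big(1+q_i(g^2p_i-\omega)\big)\ge\big(1+q_1(\sigma-\omega)\big)(1-\mu\omega).$$
Thus $q_1(\sigma-\omega)\le6\omega$, and $q_1\ge1/k$ gives the claim.

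For $j>k$, equation (5) now yields $c\sigma q_j\le1-q_j/q_j'\le\sigma q_j$. This continues the induction and, by (13), proves (b).

The first part of (c) follows from Lemma A.1(e), since $S_0\le k^2/q_k(0)\le C$. The second follows from $q_1-q_k\le2S$ and $q_k\le G/k\le q_1$. ∎

**Lemma A.9 (Entering Phase II).** *For every small $r>0$ there are $\gamma,A>0$ such that the following holds when $\epsilon$ is small enough in terms of $r$. Suppose $G_0\ge2-\gamma$, and put $G_*=\min(G_0,2+\gamma)$. Then one of the following occurs.*

(i) *$G_t\ge G_*-A\epsilon$ for all $t$.*

(ii) *At some time $t_1$ we have $G\ge G_*-A\epsilon$, $\|q-q^\circ\|_1\le r$ and $|b|\le r$.*

*In both cases, $G_t\ge2-C\sqrt r$ for all $t$.*

*Proof.* Let $\gamma_1,L$ be given by Lemma A.4, and suppose (i) fails. Consider the interval of times at which
$$G_*-A\epsilon\le G\le G_*-A\epsilon/2.$$
By Lemma A.8(b), $\tau\ge cA$ at its start, and $\tau$ increases by at least $cA-C$ during it. By Lemma A.8(c), throughout this interval
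$$\|q-q^\circ\|_1\le C(\gamma+A\epsilon+e^{-cA}).$$
Choose $A$ large and then $\gamma,\epsilon$ small, so that $cA-C\ge L$ and the last bound is at most $\gamma_1/2$. Lemma A.4 then gives (ii).

We may assume $\gamma+A\epsilon\le r$, so the last claim is clear in case (i). In case (ii), after $t_1$ we have $S\le Cr$, and Lemma A.6 gives $\mu\ge2-C\sqrt r$. By Lemma A.8(c), $G\ge2-C\sqrt r$ as long as $G\ge1$. Since $G$ moves by $O(\epsilon)$ per step, this holds forever. ∎

*Proof of Theorem 3.1.* By Lemmas A.5 and A.8, GD converges and $G_\infty\le\mu_\infty<2$. Fix $r$ so small that the bounds of Lemma A.6 are below $r_0$ and the last bound of Lemma A.9 exceeds $1$.

Put $\Lambda=K\epsilon\log(1/\epsilon)$. We choose $K$ large and then $\epsilon$ small, so that $G_*-A\epsilon\ge2+3\Lambda/4$. Case (i) of Lemma A.9 is then impossible. So (ii) holds, and Lemma A.8 applies at all times.

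Let $t_2>t_1$ be the first time with $G\le2+\Lambda/2$. By Lemma A.8(b), $\tau_{t_2}\ge cK\log(1/\epsilon)$. Likewise, $\tau_t-\tau_{t_2}\ge cK\log(1/\epsilon)$ whenever $G_t\le2+\epsilon$. Also $\sigma\le Cz$ after $t_1$. For large $K$, it follows that
$$S_t\le\epsilon\quad\text{for }t\ge t_2,\qquad\sum_{t_2\le n<t}z_n\ge6\log(1/\epsilon)\quad\text{if }G_t\le2+\epsilon.\tag{14}$$

For $t\ge t_2$, each of $q_1,\dots,q_k,m$ equals $G/k+O(\epsilon)$. Hence
$$R=O(\epsilon),\qquad V=\epsilon_t(G/k)^2+O(\epsilon^2),\qquad\nu(q)\le R^2/V=O(\epsilon).$$
Apply Lemma A.7 from $t_2$. By (14), $-a_\infty=V_\infty/(2\Gamma_\infty)+O(\epsilon^2)$. In particular, $G_\infty=2+O(\epsilon)$ and $\|q(\infty)-q^\circ\|_1=O(\epsilon)$.

At $q^\circ$ we have
$$e_2=\frac{2(k-1)}k,\qquad e_3=\frac{4(k-1)(k-2)}{3k^2},\qquad\Gamma=\frac{4(k-1)(5k-4)}{3k^2}.$$
Therefore
$$2-\eta\lambda^*=\frac{3\epsilon_\infty}{2(k-1)(5k-4)}+O(\epsilon^2).\tag{15}$$

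By Lemma A.8(b), $c(G_0-2)/\epsilon\le\tau_\infty\le C/\epsilon$. The lower bound, Lemma A.8(c) and $u_1(\infty)\ge5/7$ give claim 1.

Let $\Omega=\sum_t\omega_t$. Summing (5), and using Lemma A.8(a) with the upper bound on $\tau_\infty$, gives
$$1/q_j(\infty)=1/q_j(0)-\Omega+O(1)\qquad(j>k).$$
Since $q_j(0)/q_j(\infty)\ge3^{-k}$, equation (13) implies
$$\sum_{j>k}\log(1-\Omega q_j(0))=k\log(2/G_0)+O(\epsilon).$$
By the definition of $s$, the number $s/\eta$ solves this equation without the error term. The derivative of the left side in $\Omega\ge0$ is at most $-\epsilon$. So $\Omega=s/\eta+O(1)$, which gives claim 2.

Since $\eta/(w_j^*)^2=O(\epsilon)$, claim 2 has relative error $O(\epsilon)$. Substituting it into $\epsilon_\infty=\eta\sum_{j>k}(w_j^*)^{-2}$ in (15) gives claim 3. ∎

*Proof of Proposition 3.1.* By Lemma A.6, (8) holds at all times. So $\zeta_t\ne0$ for all $t$, and the preceding proof applies. We also have $V\ge c\epsilon$, and hence $a-a'\ge c\epsilon z$. Put $h=G_0-2$.

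*Initial growth.* While $z<h/(4C_0)$ and $G\ge2+h/2$, we have $a\ge h/2$ and $|\zeta'|\ge(1+h/4)|\zeta|$. The values of $z$ in this stage sum to $O(1)$, so $G$ falls by only $O(\epsilon)<h/2$. Hence $z\ge h/(4C_0)$ occurs within $O(h^{-1}\log(1/|b_0|))$ steps.

*Descent to $a=\epsilon$.* While $a\ge\epsilon$, (8) shows that $z$ can decrease only if $z\ge\epsilon/C_0$, and then by at most half. So $z\ge c\epsilon$ in this stage.

Suppose $n$ steps begin and end with $a\in[x,2x)$, where $x\ge\epsilon$. Over these steps, $\sum z\le Cx/\epsilon$. Summing $\log|\zeta'/\zeta|\ge a/2-Cz$ gives
$$nx\le C\log(1/\epsilon)+Cx/\epsilon.$$
Summing the resulting bounds on $n$ over $x=2^j\epsilon\le1$ gives $O(\epsilon^{-1}\log(1/\epsilon))$ steps.

*Final convergence.* Once $a\le\epsilon$, we have $G\le2+\epsilon$ and $|a|=O(\epsilon)$. By (11) and (14), $\xi=O(\epsilon^2)$ at every second step. The remaining sum of $z$ is at most $C(a-a_\infty)/\epsilon=O(1)$. So, by Lemma A.2, $V/(2\Gamma)$ changes by only $O(\epsilon^2)$ from now on. At every second step, therefore,
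$$\Gamma z=a-a_\infty+O(\epsilon^2).$$

By (15), $a_\infty\le-c\epsilon$. So while $a\ge a_\infty/2$, every two steps lower $a$ by at least $c\epsilon^2$. This lasts $O(1/\epsilon)$ steps. Afterwards $|\zeta'|\le(1-c\epsilon)|\zeta|$, which gives the bound. ∎

### A.6 Proof of Theorem 3.2 and Its Corollary

For small $\beta$, the initialization lies in $\mathbb S_M$. By Lemma A.5, GD converges and $a_\infty<0$. By Lemma A.1, at all times
$$\nu(q)\le q_1\le\beta,\qquad\|q'-q\|_1\le M\beta\sigma\le C\beta.$$

Take $\gamma,L$ from Lemma A.4 with $r=r_0$, and decrease $\gamma$ so that $\gamma\le1/M$. Let $t_0$ be the first time with $a\le\gamma$. Then $a_{t_0}\ge\gamma-C\beta$.

Up to the first time at which $\tau$ has increased by $L$, the profile moves by at most $C\beta$. So $a\ge\gamma/2$ during this period, for small $\beta$. Since $a_\infty<0$, the period is finite. Lemma A.4 gives a time $t_1$ within it at which $|b|\le r_0$ and $\gamma/2\le a\le r_0$.

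Apply Lemma A.7 from $t_1$ with $\nu=\beta$, and write $T=T_\infty<\infty$. By Lemma A.2, $V_t\le V_\infty e^{C\beta T}$ for $t\ge t_1$. By (8),
$$\gamma/2\le a_{t_1}-a_\infty\le2V_\infty Te^{C\beta T}\le CV_\infty e^{T/6}.$$
Hence $e^{-T/3}\le CV_\infty^2$. Since $m$ minimizes $\sum_iq_i(q_i-x)^2$ over $x$, we also have
$$V_\infty\le\sum_iq_i(\infty)\big(q_i(\infty)-\beta/2\big)^2\le\beta^2/2.$$
So (12) becomes $-a_\infty=(1+O(\beta))V_\infty/(2\Gamma_\infty)$.

At the limit, $\mu=2+O(\beta^2)$ and $P_2,P_3=O(\beta)$. Thus $e_2=2+O(\beta)$, $e_3=\frac43+O(\beta)$ and $\Gamma=\frac{20}3+O(\beta)$. This gives the formula. The upper bound follows from $\frac3{80}<\frac1{25}$.

For Corollary 3.2, equation (4) gives
$$\bar w_i^2=\frac{w_i^2}{1+\theta q_i}\ge\frac{w_i^2}{\max(1,\pi^2)}\ge M^{-4}.$$
So $\beta\le M^4\eta<2M^4/D$ and $\mu_0\le2M^4$. Apply the theorem with $2M^4$ in place of $M$. By Section 2.1, only countably many step sizes are not generic. ∎

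### A.7 Proof of Theorem 4.1

Along the sequence, $\epsilon\to0$ and $G_0\to\hat G$. By Lemmas A.5 and A.8, every late member converges, with $G_\infty\le\mu_\infty<2$.

**Case $\hat G\ge2$.** Lemma A.9 gives $\liminf G_\infty\ge2-C\sqrt r$ for every small $r$. So $G_\infty\to2$ and $\mu_\infty\to2$. The arithmetic and geometric means of $q_1(\infty),\dots,q_k(\infty)$ both tend to $2/k$. Hence each of these entries tends to $2/k$.

**Case $\hat G<2$.** The pair $(\hat q,\hat\pi)$ describes a point of $\mathbb S$ for the depth-$k$ network with step size $\hat G/k<2/k$. By Lemma A.5, its trajectory converges and has $\tau_\infty<\infty$. Write $\hat\mu_t$ for its values of $\mu$.

We first show $\hat\mu_\infty<2$ outside a countable set of $\hat\pi$. If $\hat\mu_0<2$, this follows from monotonicity. Otherwise, fix $\hat q$ and parameterize the initialization by $\theta$. Each $\pi_t$ is real analytic in $\theta$. By (6), $d\pi_t/d\pi_0=(1-\hat\mu_0)^t\ne0$ at $\theta=0$. So $\pi_t-1$ has only countably many zeros. Outside the union of these sets the trajectory is generic, and Lemma A.5 applies.

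The recursion (4)–(5) for $(q,\pi)$ involves neither $\eta$ nor $D$. Written as $q_i'=q_i/(1+q_i(g^2p_i-\omega))$, it preserves zero entries. It is continuous on $\ell^1\times\mathbb R$ at the points in question, because $\theta$ and $\omega$ are roots of strictly monotone equations that vary continuously. So at any fixed time $N$, the states of our sequence converge to the state of the depth-$k$ trajectory.

Choose $N$ large. For late members of the sequence, $b_N$ is small and $\mu_N$ is close to $\hat\mu_\infty\in(0,2)$. By (6), Lemma A.1(d) and induction, $b_t$ then decays geometrically at a rate depending only on $\hat\mu_\infty$. The profile moves by $O(b_N^2)$ in total after time $N$. Letting $N\to\infty$ shows that the final profiles converge in $\ell^1$ to the final profile of the depth-$k$ trajectory. In particular, $\eta\lambda^*\to\hat\mu_\infty<2$.

Finally, in the depth-$k$ trajectory, each step multiplies the range $u_k-u_1$ by at least $1-\sigma p_k$. These factors are positive by Lemma A.1(b), since $q_1q_2=\hat G^2/4<1$ when $k=2$. Also $\sum\sigma p_k<\infty$. A range that is initially positive therefore has a positive limit, which proves the claim about $w_k^*/w_1^*$. ∎
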